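# Exact Convergence Rates of Fixed-Scale Maximum Correntropy Regression under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Huang, Shi, Yang and Suykens (2015) proved that regression with the correntropy induced loss has squared error $O(m^{-2/(2+s)})$ when the noise is symmetric and bounded and the fixed scale $\sigma$ is large. Here $m$ is the sample size and $s\in(0,2)$ is the entropy exponent of a hypothesis space containing the regression function. This paper treats every fixed scale. For symmetric noise with conditional variance at most $V$, bounded or not, the same rate holds whenever $\sigma^2>2V$, and this threshold is sharp. At smaller scales, under an identifiability condition, the worst-case rate is exactly $m^{-2/(4k-2+s)}$ for an explicit integer $k$. For noise bounded by $M_0$, $k$ is the largest degree of a Hermite polynomial with all its zeros in $[-M_0/\sigma,M_0/\sigma]$. Under a variance bound, $k$ is determined by the variances of reweighted Gauss–Hermite rules. The lower bounds hold on Sobolev balls. For $k\ge2$ and suitable heteroscedastic noise, they persist when a ridge penalty is added and both its weight and a scale in a fixed interval $[\sigma_0,\sigma]$, $\sigma_0>0$, are selected from the data.

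**Keywords:** correntropy, robust regression, lower bounds, Gauss–Hermite quadrature, statistical learning theory

## 1. Introduction and Motivation

The correntropy of two random variables $U,U'$ is $\mathbb E\exp\{-(U-U')^2/\sigma^2\}$. Maximizing the empirical correntropy between responses and predictions is a common way to protect a regression estimate from outliers. We study it in the model

$$Y=f^\star(X)+\epsilon, \tag{1}$$

where $X$ takes values in a separable metric space $\mathcal X$. Throughout, the conditional law $P_x$ of $\epsilon$ given $X=x$ is symmetric about zero.

**Definition 1** *The correntropy induced loss with scale $\sigma>0$ is $\ell_\sigma(t)=\sigma^2(1-e^{-t^2/\sigma^2})$.*

Given i.i.d. observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and a compact set $\mathcal H\subset C(\mathcal X)$, maximum correntropy criterion regression (MCCR) returns

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m\ell_\sigma(y_i-f(x_i)). \tag{2}$$

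Feng et al. (2015, Theorems 6 and 8) analyzed (2) at a fixed scale, assuming $f^\star\in\mathcal H$, $|\epsilon|\le M_0$ and

$$\sigma>\sqrt2\Big(M_0+\|f^\star\|_\infty+\sup_{f\in\mathcal H}\|f\|_\infty\Big). \tag{3}$$

They showed that MCCR then has the same target and the same rate as least squares regression (LSR), and they asked for weaker conditions under which the targets agree. Under (3), every residual lies in the interval where $\ell_\sigma$ is convex, so no observation reaches the redescending part of the loss. Two questions remain.

- How far can (3) be relaxed without changing the target or the rate?
- Below that point, if the target is still correct, how slow can the convergence be?

The answer to the first question is $\sigma^2>2V$, where $V$ bounds the conditional variance. For the second, we require the target to be correct uniformly in $x$ (Assumption 3 below). The worst-case exponent then descends through the values

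$$\frac2{2+s},\quad\frac2{6+s},\quad\frac2{10+s},\quad\dots$$

as $\sigma$ decreases, and we locate every step exactly, both for bounded noise and for noise of bounded variance.

Section 2 states the rates and compares them with earlier work. Section 3 studies the population risk and finds the worst noise. Section 4 derives the rates. Section 5 interprets them in terms of $\sigma$, and Section 6 concludes.

## 2. Main Results on Convergence Rates and Discussions

We write $\|\cdot\|$ for the $L^2$ norm with respect to the law $\rho_{\mathcal X}$ of $X$, and $\mathcal E^\sigma(f)=\mathbb E\,\ell_\sigma(Y-f(X))$. For a symmetric law $\mu$, put

$$\Phi_{\mu,\sigma}(u)=\int\{\ell_\sigma(t-u)-\ell_\sigma(t)\}\,d\mu(t).$$

Then

$$\mathcal E^\sigma(f)-\mathcal E^\sigma(f^\star)=\int\Phi_{P_x,\sigma}\big(f(x)-f^\star(x)\big)\,d\rho_{\mathcal X}(x). \tag{4}$$

### 2.1 Definitions and Assumptions

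The function $\Phi_{\mu,\sigma}$ is even and entire, vanishes at $0$, and has a positive limit at $\pm\infty$. Its zero at the origin therefore has finite even multiplicity.

**Definition 2 (Order)** *The law $\mu$ has order $k$ at scale $\sigma$ if this multiplicity is $2k$.*

Let $\gamma$ be the law with density $\pi^{-1/2}e^{-t^2}$, and let $H_k$ be the Hermite polynomials, which are orthogonal for $\gamma$. Denote the zeros of $H_k$ by $t_1<\dots<t_k$. The Gauss–Hermite rule $\nu_k$ is the probability measure with masses proportional to $H_k'(t_j)^{-2}$ at these zeros. It agrees with $\gamma$ on polynomials of degree at most $2k-1$ (Szegő, 1975, Sections 3.4 and 15.3).

**Definition 3 (Gauss–Hermite Noise)** *Let $\mu_k$ be the probability measure proportional to $e^{t^2}\nu_k(dt)$. Let $h_k=t_k$ be its largest atom and $v_k$ its variance.*

Let $\mathcal N(\mathcal H,\eta)$ be the covering number in the uniform norm. Let $\mathcal N_2(\mathcal H,\eta)$ be the supremum, over all finite samples, of the covering number in the empirical $L^2$ norm.

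**Assumption 1 (Complexity)** *We have $f^\star\in\mathcal H$, and there are $c_s>0$ and $0<s<2$ such that $\log\mathcal N_2(\mathcal H,\eta)\le c_s\eta^{-s}$ for all $\eta>0$.*

**Assumption 2 (Noise)** *One of the following holds, with $M_0>0$ or $V>0$.*

*(B) Every $P_x$ is supported in $[-M_0,M_0]$. In this case set $V=M_0^2$ and $k(\sigma)=\max\{j:h_j\le M_0/\sigma\}$.*

*(V) Every $P_x$ has variance at most $V$. In this case set $k(\sigma)=\max\{j:v_j\le V/\sigma^2\}$.*

**Assumption 3 (Identifiability)** *There is $\kappa\in(0,1]$ such that $\Phi_{P_x,\sigma}(u)\ge\kappa|\Phi_{P_x,\sigma}(v)|$ for all $x$ and all $|v|\le|u|$.*

With $\kappa=1$, Assumption 3 says that the conditional risk increases with $|u|$, so it has no spurious local minimum.

When the noise is independent of $X$ with law $\mu$, the assumption holds for some $\kappa$ exactly when $\Phi_{\mu,\sigma}(u)>0$ for all $u\ne0$, that is, when $f^\star$ is the unique minimizer of $\mathcal E^\sigma$. Indeed, such a function increases on some $[0,u_0]$ and stays between two positive constants on $[u_0,\infty)$. The converse holds because $\Phi_{\mu,\sigma}$ vanishes on no interval.

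### 2.2 Upper and Lower Bounds

**Theorem 4** *Fix $\sigma>0$, let Assumptions 1–3 hold, and put $k=k(\sigma)$. For $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f^\star\|^2\le C\left\{m^{-\frac2{4k-2+s}}+\Big(\frac{\log(1/\delta)}m\Big)^{\frac1{2k-1}}\right\}. \tag{5}$$

*The constant depends only on $\sigma,V,k,\kappa,s,c_s$ and $\sup_{\mathcal H}\|f\|_\infty$. Assumption 3 is not needed when $\sigma^2\ge2V$. In that range, $k=1$ if $\sigma^2>2V$ and $k=2$ if $\sigma^2=2V$.*

The lower bounds are proved in the following *Sobolev setting*. The input is uniform on the circle $\mathbb R/\mathbb Z$, and

$$\mathcal H=\{f:\|f\|_K\le R\},\qquad\|f\|_K^2=\sum_{n\in\mathbb Z}(1+n^2)^{1/s}|\hat f(n)|^2,$$

with any $R>0$ and $0<s<2$. This is a ball in a reproducing kernel Hilbert space. It is compact in $C(\mathcal X)$ and satisfies $\log\mathcal N_2(\mathcal H,\eta)\le\log\mathcal N(\mathcal H,\eta)\le C\eta^{-s}$ (Birman and Solomjak, 1967).

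The next theorem gives the exact rate for each individual noise law. It needs no moment condition.

**Theorem 5** *Let $\epsilon$ be independent of $X$, with a symmetric law $\mu\neq\delta_0$ of order $k$ at scale $\sigma$, and suppose that $\Phi_{\mu,\sigma}(u)>0$ for $u\ne0$.*

*(a) Under Assumption 1, the bound (5) holds with a constant that also depends on $\mu$.*

*(b) In the Sobolev setting, let $\|f^\star\|_K<R$. For each $0<\delta<1$ there is $c>0$ such that, for all large $m$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f^\star\|^2\ge c\,m^{-\frac2{4k-2+s}}. \tag{6}$$

**Corollary 6** *Fix $\sigma>0$ and either version of Assumption 2, and put $k=k(\sigma)$. There is noise, independent of $X$ and satisfying Assumptions 2 and 3 with $\kappa=1$, for which the conclusion of Theorem 5(b) holds with this $k$. If $h_k<M_0/\sigma$, respectively $v_k<V/\sigma^2$, it can be chosen with a compactly supported $C^\infty$ density.*

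So the exponent in Theorem 4 cannot be improved at any scale. In practice, a penalty is added and the parameters are cross-validated. On a ball, neither a penalty nor a smaller scale improves the worst case.

**Theorem 7** *Fix $0<\sigma_0<\sigma$ and either version of Assumption 2, and suppose that $k=k(\sigma)\ge2$. In the Sobolev setting, there are conditional noise laws satisfying Assumptions 2 and 3 at scale $\sigma$ with $\kappa=1$, and functions $f^\star=f^\star_m\in\mathcal H$, with the following property.*

*For each $0<\delta<1$ there is $c>0$ such that, for all large $m$, with confidence $1-\delta$, the bound (6) holds simultaneously for all*

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\Big\{\frac1m\sum_{i=1}^m\ell_{\sigma'}(y_i-f(x_i))+\lambda\|f\|_K^2\Big\},\qquad\sigma'\in[\sigma_0,\sigma],\quad\lambda\ge0.$$

*The noise laws can be chosen with smooth densities under the same condition as in Corollary 6.*

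### 2.3 Discussions and Comparisons

#### 2.3.1 The Thresholds

Step $k$ begins when $M_0^2/\sigma^2$ reaches $h_k^2$, or when $V/\sigma^2$ reaches $v_k$. The first values, rounded where necessary, are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $h_k^2$ | 0 | 0.5 | 1.5 | 2.725 | 4.081 |
| $v_k$ | 0 | 0.5 | 1.037 | 1.596 | 2.169 |
| exponent | $\frac2{2+s}$ | $\frac2{6+s}$ | $\frac2{10+s}$ | $\frac2{14+s}$ | $\frac2{18+s}$ |

In particular, both norms in (3) can be deleted. The remaining term $\sqrt2M_0$ cannot be lowered, even for noise with a smooth density.

#### 2.3.2 Related Studies on Robust Regression

The closest later result is that of Feng and Ying (2020). They obtain $m^{-2/(2+s)}$ at every fixed scale for mixtures of centered symmetric stable laws, which have order one. Wen, Betken and Koolen (2025) prove a quadratic calibration inequality for the Cauchy loss, for symmetric unimodal noise and a sufficiently large scale. Feng (2021) and Feng, Fan and Suykens (2020) treat diverging and vanishing scales.

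Estimator-specific lower bounds are known for least squares (Han and Wellner, 2019) and for Huber networks (Fan, Gu and Zhou, 2024). Those bounds come from fitting large outliers and from the bias caused by asymmetry. In Corollary 6, the noise is bounded and symmetric, and there is no bias. We know of no earlier determination of the fixed-scale rates over the classes in Assumption 2.

#### 2.3.3 Sources of the Techniques

It is well known that a degenerate Hessian slows an M-estimator; see Eltzner and Huckemann (2019) for Fréchet means. Passing from a growth condition on the risk to an upper rate is also standard. For two-point noise, the threshold $\sigma^2=2V$ is the classical unimodality threshold for a mixture of two normals (Robertson and Fryer, 1969).

Gauss–Hermite rules were used to imitate a Gaussian under smoothing by Wu and Verdú (2010). Our extremal argument uses Markov's interpolation method (Karlin and Studden, 1966) and Sonin's monotonicity method (Szegő, 1975, Chapter VII).

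A mixture of unit-variance Gaussians with centers in $[-a,a]$ can have of order $a^2$ modes and no more (Dytso et al., 2020; Kashyap and Krishnapur, 2020). The latter authors show that a variance bound does not reduce this order. By contrast, Proposition 11 shows that a variance bound does limit the flatness at the center of symmetry.

## 3. The Population Risk of MCCR and Its Relation to LSR

Dividing $Y$ and $\mathcal H$ by $\sigma$ reduces all statements to $\sigma=1$. We use this normalization in all proofs, and in all statements from Lemma 9 to the end of Section 4. We write $\ell=\ell_1$ and $\Phi_\mu=\Phi_{\mu,1}$.

### 3.1 The Sharp Equivalence Relation

**Theorem 8** *If $\mu$ is symmetric with variance at most $V\le\sigma^2/2$, then*

$$\Phi_{\mu,\sigma}(u)\ge\frac{\sigma^2}{100}\min\Big\{1,\ \Big(1-\frac{2V}{\sigma^2}\Big)\frac{u^2}{\sigma^2}+\frac{u^4}{\sigma^4}\Big\}. \tag{7}$$

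*Hence, if $f^\star\in\mathcal H$ and all conditional variances are at most $\sigma^2/2$, both MCCR and LSR have the target $f^\star$, uniquely up to null sets. If $\sigma^2<2V$, there is a smooth symmetric noise density on $[-\sqrt V,\sqrt V]$ for which $f^\star$ does not minimize $\mathcal E^\sigma$.*

**Proof** Let $T\sim\mu$ and $W=T^2$. Jensen's inequality gives $\mathbb Ee^{-W}\ge e^{-1/2}$.

Suppose first that $u^2>3$. One of $|T-u|$ and $|T+u|$ is at least $|u|$. By symmetry,

$$\Phi_\mu(u)\ge e^{-1/2}-\tfrac12(1+e^{-3})>0.08.$$

Now let $u^2\le3$. Put $G(w)=\cosh(2u\sqrt w)=\sum_jc_jw^j$, where $c_j=(4u^2)^j/(2j)!$, and

$$D(w)=\frac{G(w)-G(1/2)}{w-1/2}=\sum_{i\ge0}d_iw^i,\qquad d_i=\sum_{j>i}c_j2^{-(j-1-i)}.$$

For $j>i$ we have $c_{j+1}\le 12c_j/\{(2i+3)(2i+4)\}\le c_j/(i+1)$. Thus $(i+1)d_{i+1}\le d_i$, and $e^{-w}D(w)$ is nonincreasing on $[0,\infty)$. It follows that

$$(\tfrac12-w)e^{-w}D(w)\ge(\tfrac12-w)e^{-1/2}D(\tfrac12),\qquad w\ge0.$$

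The power series also give $D(1/2)\ge2u^2$ and $e^{u^2}-G(1/2)\ge u^4/3$. By symmetry,

$$\begin{aligned}e^{u^2}\Phi_\mu(u)&=\mathbb E\,e^{-W}\{e^{u^2}-G(W)\}\\&=\{e^{u^2}-G(\tfrac12)\}\,\mathbb Ee^{-W}+\mathbb E\big[(\tfrac12-W)e^{-W}D(W)\big]\\&\ge e^{-1/2}\{u^4/3+(1-2V)u^2\}.\end{aligned}$$

Since $e^{-7/2}/3>1/100$, this proves (7). The statement on targets follows from (4).

Finally, $\Phi_\mu''(0)=2\int(1-2t^2)e^{-t^2}d\mu$ is negative for every symmetric law supported in $\{1/2<t^2\le V\}$. A small constant shift of $f^\star$ then lowers the risk. ∎

### 3.2 The Flattest Noise

For a symmetric law $\mu$, let $\tilde\mu(dt)=e^{-t^2}\mu(dt)/c_\mu$, where $c_\mu=\int e^{-t^2}d\mu$. In particular, $\tilde\mu_k=\nu_k$.

**Lemma 9** *The law $\mu$ has order at least $k$ if and only if $\tilde\mu$ and $\gamma$ agree on polynomials of degree at most $2k-1$.*

**Proof** Since $\int e^{2ut}d\gamma=e^{u^2}$, we have $\Phi_\mu(u)=c_\mu e^{-u^2}\int e^{2ut}\,d(\gamma-\tilde\mu)$. Expand the integral in powers of $u$. ∎

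The next bound allows us to treat unbounded noise. It also shows that $k(\sigma)$ is finite, because $h_k^2\ge v_k$.

**Lemma 10** *For every $k\ge1$, we have $(k-1)/2\le v_k\le k-1$.*

**Proof** Put $L=2k+1$ and $\psi(t)=H_k(t)e^{-t^2/2}$. Then $\psi''+(L-t^2)\psi=0$, and all zeros satisfy $t_j^2<L$ (Szegő, 1975, Sections 5.5 and 6.32). The mass $p_j$ of $\mu_k$ at $t_j$ is proportional to $\psi'(t_j)^{-2}$. On $[0,\sqrt L)$,

$$\big(\psi'^2+(L-t^2)\psi^2\big)'=-2t\psi^2\le0,\qquad\Big(\psi^2+\frac{\psi'^2}{L-t^2}\Big)'=\frac{2t\psi'^2}{(L-t^2)^2}\ge0.$$

Evaluating at the zeros shows that $p_j$ is nondecreasing in $|t_j|$, whereas $p_j(L-t_j^2)$ is nonincreasing in $|t_j|$.

By the first fact and Chebyshev's sum inequality, $v_k\ge k^{-1}\sum_jt_j^2=(k-1)/2$. By the second fact and the same inequality,

$$1=\sum_jp_j\le\frac1k\sum_jp_j(L-t_j^2)\sum_j\frac1{L-t_j^2}=\frac{L-v_k}{k}\cdot\frac{H_k'(\sqrt L)}{\sqrt L\,H_k(\sqrt L)}=\frac{2(L-v_k)}{\sqrt L\,q_k}.$$

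Here $q_j=H_j(\sqrt L)/H_{j-1}(\sqrt L)$, and we used $H_k'=2kH_{k-1}$.

The Hermite recurrence gives $q_1=2\sqrt L$ and $q_{j+1}=2\sqrt L-2j/q_j$. Since $2j\le L-3$ for $j<k$, induction yields $q_j\ge\sqrt L+\sqrt3$ for $j\le k$. Hence $v_k\le(L-\sqrt{3L})/2\le k-1$. ∎

**Proposition 11** *Let $\mu$ be symmetric of order at least $k$. If $\mu$ is supported in $[-a,a]$, then $a\ge h_k$. Without any support restriction, its variance is at least $v_k$, with equality only for $\mu=\mu_k$.*

**Proof** By Lemma 9, the laws $\tilde\mu$, $\nu_k$ and $\gamma$ agree up to degree $2k-1$. For $Q(t)=\prod_{j<k}(t-t_j)^2$, this gives

$$\int(h_k-t)Q\,d\tilde\mu=0,\qquad\int Q\,d\tilde\mu>0.$$

These relations are incompatible with $a<h_k$.

For the variance, consider

$$g(t)=(t^2-v_k)e^{t^2}=\sum_{j\ge0}\frac{j-v_k}{j!}\,t^{2j}.$$

By Lemma 10, all coefficients with $j\ge k$ are positive. Thus $g^{(2k)}>0$ on $\mathbb R$. Let $P$ be the polynomial of degree at most $2k-1$ that matches $g$ and $g'$ at every $t_j$. The Hermite remainder formula gives $g\ge P$, with equality only at the nodes. Therefore

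$$\frac1{c_\mu}\Big(\int t^2d\mu-v_k\Big)=\int g\,d\tilde\mu\ge\int P\,d\tilde\mu=\int P\,d\nu_k=\int g\,d\nu_k=0.$$

Equality forces $\tilde\mu$ to be carried by the nodes, and its moments then force $\tilde\mu=\nu_k$. ∎

Applying the proposition to $\mu_{k+1}$ shows that $v_k<v_{k+1}$. Also $h_k<h_{k+1}$, by interlacing of zeros.

Flatness alone does not make the origin a minimum. We now check that the extremal laws have the correct target.

**Proposition 12** *The law $\mu_k$ has order exactly $k$, and $\Phi_{\mu_k}'>0$ on $(0,\infty)$. For small $\theta>0$, there are symmetric laws $\mu_{k,\theta}$ with $C^\infty$ densities and the same two properties. They are supported in $[-h_k-C\theta,h_k+C\theta]$ and converge weakly to $\mu_k$ as $\theta\to0$.*

**Proof** We have

$$e^{u^2}\Phi_{\mu_k}'(u)=2\sum_{j=1}^kp_je^{-t_j^2}(u-t_j)e^{2t_ju}.$$

By repeated use of Rolle's theorem, a nonzero sum of $k$ distinct real exponentials with affine coefficients has at most $2k-1$ real zeros, counted with multiplicity. Lemma 9 places $2k-1$ zeros at the origin. So the order is exactly $k$ and there is no other zero. The sum is positive for $u>h_k$, hence for all $u>0$.

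For the smoothing, we first construct a symmetric variable $U$ that has a smooth compactly supported density and matches $\gamma$ up to degree $2k-1$. Take an even smooth $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Consider

$$\pi^{-1/2}e^{-t^2}\chi(t/n)+\chi(t)Q_n(t),$$

where the even polynomial $Q_n$, of degree at most $2k-2$, restores the moments of degrees $0,2,\dots,2k-2$. The linear system for $Q_n$ has a fixed positive definite Gram matrix, and its right side tends to zero. Thus $Q_n\to0$, and the displayed function is a density for large $n$.

Let $T\sim\nu_k$ be independent of $U$. Define $\mu_{k,\theta}$ by letting $\tilde\mu_{k,\theta}$ be the law of $\sqrt{1-\theta^2}\,T+\theta U$. This law matches $\gamma$ up to degree $2k-1$, so $\mu_{k,\theta}$ has order at least $k$. The claims on smoothness, support and convergence are immediate.

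For any law of order at least $k$,

$$\frac{\Phi'(u)}{u^{2k-1}}=\frac1{(2k-2)!}\int_0^1(1-y)^{2k-2}\Phi^{(2k)}(yu)\,dy.$$

For $\mu_k$ the right side is positive on $[0,h_k+1]$. By uniform convergence, it remains positive there for $\mu_{k,\theta}$ with small $\theta$. For $u>h_k+1$, we have $\Phi'(u)>0$ because $u$ lies to the right of the support. ∎

### 3.3 A Calibration Inequality

**Proposition 13** *Let $\mathcal M$ be a weakly compact set of symmetric laws, each of order at most $k$. There is $c>0$ such that every $\mu\in\mathcal M$ satisfying the inequality of Assumption 3 obeys*

$$\Phi_\mu(u)\ge c\kappa\min(1,|u|)^{2k}. \tag{8}$$

**Proof** The Taylor coefficients $a_j(\mu)=\int\ell^{(2j)}d\mu/(2j)!$, $j\ge1$, are weakly continuous. Hence

$$a_*=\min_{\mu\in\mathcal M}\max_{1\le j\le k}|a_j(\mu)|>0.$$

All derivatives of $\ell$ are bounded. Taylor's formula and the equivalence of norms on polynomials of degree $2k$ give, for $0<u\le1$,

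$$\max_{|v|\le u}|\Phi_\mu(v)|\ge c'\max_{1\le j\le k}|a_j(\mu)|u^{2j}-C'u^{2k+2}\ge(c'a_*-C'u^2)u^{2k},$$

where $c',C'$ depend only on $k$. The left side is nondecreasing in $u$, so it is at least $c\min(1,u)^{2k}$ for all $u>0$. Now apply Assumption 3. ∎

## 4. Proving the Convergence Rates

### 4.1 Two Concentration Lemmas

The first lemma is due to Wu, Ying and Zhou (2007); see also Feng et al. (2015, Lemma 14). The second is Lemma 3.4.2 of van der Vaart and Wellner (1996), with brackets obtained from uniform covers. We write $\mathbb E_m$ for the sample average.

**Lemma 14** *Suppose that every $h\in\mathcal F$ satisfies $\|h\|_\infty\le B$ and $\mathbb Eh^2\le B(\mathbb Eh)^\theta$, where $0<\theta\le1$. Suppose also that $\log\mathcal N_2(\mathcal F,\eta)\le B\eta^{-s}$ for all $\eta>0$, where $0<s<2$. There is $C=C(B,s,\theta)$ such that, for $\Gamma=Cm^{-2/(4-2\theta+s\theta)}$ and $t>0$, with probability at least $1-e^{-t}$,*

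$$\mathbb Eh-\mathbb E_mh\le\tfrac12\Gamma^{1-\theta}(\mathbb Eh)^\theta+C\{\Gamma+(t/m)^{1/(2-\theta)}+t/m\}\quad\text{for all }h\in\mathcal F.$$

**Lemma 15** *Suppose that every $h\in\mathcal F$ satisfies $\|h\|_\infty\le M$ and $\mathbb Eh^2<\varrho^2$. Put $J=\int_0^\varrho\sqrt{1+\log\mathcal N(\mathcal F,\eta/2)}\,d\eta$. Then, with a universal constant $C$,*

$$\mathbb E\sup_{h\in\mathcal F}|\mathbb E_mh-\mathbb Eh|\le C\Big(\frac J{\sqrt m}+\frac{MJ^2}{\varrho^2m}\Big).$$

### 4.2 Proofs of Theorem 4 and Theorem 5(a)

The symmetric laws allowed by either version of Assumption 2 form a weakly compact set. By Proposition 11, they all have order at most $k=k(\sigma)$. So (8) holds for every $P_x$, with a common constant. When $\sigma^2\ge2V$, inequality (7) gives the same conclusion without Assumption 3. For Theorem 5(a), use $\mathcal M=\{\mu\}$.

Put $h_f(x,y)=\ell(y-f(x))-\ell(y-f^\star(x))$. Since $\mathcal H$ is bounded, (4), (8) and Jensen's inequality give

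$$\mathbb Eh_f\ge c\|f-f^\star\|^{2k}. \tag{9}$$

The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz. Hence $|h_f|\le1$, the class $\{h_f\}$ inherits the entropy bound of $\mathcal H$, and

$$\mathbb Eh_f^2\le\|f-f^\star\|^2\le C(\mathbb Eh_f)^{1/k}.$$

Apply Lemma 14 with $\theta=1/k$ and $t=\log(1/\delta)$. We may assume $t\le m$, since otherwise (5) is trivial. Using $\mathbb E_mh_{f_{\mathbf z}}\le0$ and $\Gamma^{1-\theta}a^\theta\le\Gamma+a$, we obtain

$$\mathcal E^1(f_{\mathbf z})-\mathcal E^1(f^\star)\le C\big\{m^{-\frac{2k}{4k-2+s}}+(t/m)^{\frac k{2k-1}}\big\}.$$

Together with (9), this is (5). ∎

### 4.3 Sample Error Estimates for the Lower Bounds

We now work in the Sobolev setting and assume that the noise on $[0,1/2]$ has a fixed law $\mu\ne\delta_0$. Put

$$r=m^{-1/(4k-2+s)},\qquad\text{so that}\qquad r^{2k}=r^{1-s/2}/\sqrt m.$$

Smaller scales are indexed by $\tau=1-\sigma'^2\in[0,\tau_0]$, where $\tau_0\in(0,1)$ is fixed. Write $\ell^\tau$ and $\Phi^\tau_\mu$ for the corresponding functions. All partial derivatives of $\ell^\tau(t)$ in $(\tau,t)$ are bounded. Define

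$$\Delta^\tau(g)=\frac1m\sum_{i=1}^m\{\ell^\tau(\epsilon_i-g(x_i))-\ell^\tau(\epsilon_i)\},\qquad Z^\tau(g)=\Delta^\tau(g)-\int\Phi^\tau_{P_x}(g(x))\,dx.$$

Up to a term free of $f$, the empirical risk is $\Delta^\tau(f-f^\star)$. Both $\Delta^\tau$ and $Z^\tau$ are additive over functions with disjoint supports.

Let $\mathcal G(\eta)=\{g:\|g\|_K\le2R,\ \|g\|\le\eta r\}$.

**Proposition 16** *(a) There is $C$ such that, for every fixed $\eta>0$ and all large $m$,*

$$\mathbb E\sup_{\tau,\ g\in\mathcal G(\eta)}\{|Z^\tau(g)|+|\partial_\tau Z^\tau(g)|\}\le C\eta^{1-s/2}r^{2k}.$$

*(b) If $g=g_m$ is deterministic and $\|g\|_\infty\le r$, then $\mathbb E\sup_{\tau,\,|a|\le1}|Z^\tau(ag)|=o(r^{2k})$.*

**Proof** (a) Consider the summands defining $\Delta^\tau(g)$ or $\partial_\tau\Delta^\tau(g)$. They are bounded by $C|g(x)|$ and are Lipschitz in $(\tau,g)$ for the uniform norm. Lemma 15 therefore applies with $\varrho=C\eta r$ and $J\le C(\eta r)^{1-s/2}$.

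Moreover, $M=C\sup_{\mathcal G(\eta)}\|g\|_\infty$ tends to zero, because Sobolev balls are compact in $C(\mathcal X)$. The resulting bound is

$$C\eta^{1-s/2}r^{2k}+CM\eta^{-s}r^{4k-2},$$

and its second term is $o(r^{2k})$.

(b) The class of summands is the image of a fixed rectangle under a map with Lipschitz constant $O(r)$. We may take $\varrho$, $M$ and $J$ of order $r$, which gives $O(r/\sqrt m)=o(r^{2k})$. ∎

Next we construct perturbations that fit the noise. Fix a nonzero smooth $b$ with $0\le b\le1$ and support in $(0,1/4)$. Set

$$N=\lceil r^{-s}\rceil,\qquad b_j(x)=b(2Nx-j),\qquad g_\omega=r\sum_{j=0}^{N-1}\omega_jb_j,\quad\omega\in\{-1,1\}^N.$$

These functions are supported in $[0,1/2]$, and $\|g_\omega\|_\infty\le r$. The Sobolev norm of $g_\omega$ of any fixed integer order $n$ is $O(rN^n)$. Hölder's inequality on the Fourier side then gives

$$\|g_\omega\|_K\le CrN^{1/s}\le A$$

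for a constant $A\ge1$. We write $g_+$ for the function with all signs positive.

**Proposition 17** *There is $c>0$ such that, for all fixed $\xi\in(0,1]$ and $\zeta\in[0,1]$, with probability tending to one,*

$$S:=\min_\omega Z^0(\xi g_\omega-\zeta g_+)\le-c\,\xi r^{2k}.$$

**Proof** The variables $Z_j^\pm=Z^0(r(\pm\xi-\zeta)b_j)$ are centered, and $S=\sum_j\min(Z_j^+,Z_j^-)$. Thus

$$\mathbb ES=-\tfrac12\sum_j\mathbb E|Z_j^+-Z_j^-|.$$

The variable $T=m(Z_j^+-Z_j^-)$ is a sum of $m$ independent centered copies of

$$U=\ell\big(\epsilon+r(\zeta-\xi)b_j(X)\big)-\ell\big(\epsilon+r(\zeta+\xi)b_j(X)\big)=-2\xi r\,b_j(X)\{\ell'(\epsilon)+O(r)\}.$$

We have $|U|\le2\xi r$, and $U$ vanishes outside an event of probability at most $1/(8N)$. Since $\mu\ne\delta_0$, we also have $\int\ell'^2d\mu>0$. It follows that $\operatorname{var}U\ge c\xi^2r^2/N$ for large $m$. As $m/N\to\infty$,

$$\mathbb ET^4\le3(\mathbb ET^2)^2+16\xi^2r^2\,\mathbb ET^2\le4(\mathbb ET^2)^2$$

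for large $m$. Hölder's inequality gives $\mathbb E|T|\ge\frac12(\mathbb ET^2)^{1/2}$. Therefore

$$\mathbb ES\le-c\xi r\sqrt{N/m}\le-c\xi r^{2k}.$$

Changing one observation changes $S$ by at most $4r/m$. The Efron–Stein inequality gives $\operatorname{var}S=O(r^2/m)=o(r^{4k})$, and Chebyshev's inequality finishes the proof. ∎

### 4.4 Proofs of Theorem 5(b) and Corollary 6

Under the hypotheses of Theorem 5, we have $0\le\Phi_\mu(u)\le Cu^{2k}$. Fix a small $\xi>0$ with $\xi A\le R-\|f^\star\|_K$. Then every $f^\star+\xi g_\omega$ lies in $\mathcal H$. Proposition 17 with $\zeta=0$ shows that, with probability tending to one,

$$\Delta^0(f_{\mathbf z}-f^\star)\le\min_\omega\Delta^0(\xi g_\omega)\le(C\xi^{2k}-c\xi)r^{2k}\le-\tfrac12c\xi r^{2k}.$$

By Proposition 16(a), Markov's inequality and $\Phi_\mu\ge0$, with probability at least $1-\delta/2$,

$$\inf_{g\in\mathcal G(\eta)}\Delta^0(g)\ge-2C\delta^{-1}\eta^{1-s/2}r^{2k}.$$

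For a sufficiently small fixed $\eta$, these two bounds force $f_{\mathbf z}-f^\star\notin\mathcal G(\eta)$. Hence $\|f_{\mathbf z}-f^\star\|>\eta r$, which is (6).

For Corollary 6, apply this result to the laws of Proposition 12. If the inequality defining $k(\sigma)$ is strict, use $\mu_{k,\theta}$ with small $\theta$. Otherwise $k\ge2$, and we use $\mu_k$. ∎

### 4.5 Proof of Theorem 7

We first describe how a flat risk changes when the scale decreases.

**Lemma 18** *Let $\mu$ have order $k\ge2$, with $\Phi_\mu'>0$ on $(0,\infty)$. For all $u$ and all $\tau\in[0,\tau_0]$,*

$$|\Phi_\mu^\tau(u)|\le Cu^2(\tau+u^2)^{k-1},\qquad\Phi^\tau_\mu(u)\ge-C\tau u^2. \tag{10}$$

*For small $\tau$, the minimum of $\Phi^\tau_\mu$ is attained at a point with $u^2\le C\tau$, and it is at least $-C\tau^k$.*

**Proof** The function $F(\tau,u)=(1-\tau)^{-1/2}\int e^{-(t-u)^2/(1-\tau)}d\mu(t)$ satisfies $\partial_\tau F=-\frac14\partial_u^2F$, and

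$$\Phi^\tau_\mu(u)=(1-\tau)^{3/2}\{F(\tau,0)-F(\tau,u)\}.$$

Since $\mu$ has order $k$, it follows that $\partial_\tau^i\partial_u^{2j}\Phi^\tau_\mu(u)$ vanishes at $(0,0)$ whenever $i+j<k$. The function $\partial_\tau\Phi_\mu^\tau$ is even in $u$ and vanishes at $u=0$. Taylor's formula, first in $u$ and then in $\tau$, gives

$$|\partial_\tau\Phi^\tau_\mu(u)|\le C\sum_{j=1}^{k-1}\tau^{k-1-j}u^{2j}.$$

This derivative is also bounded. With $\bar u=\min(1,|u|)$, integration in $\tau$ yields

$$|\Phi^\tau_\mu(u)-\Phi_\mu(u)|\le C\tau\bar u^2(\tau+\bar u^2)^{k-2}.$$

We also have $c\bar u^{2k}\le\Phi_\mu(u)\le Cu^{2k}$. These estimates give (10), and they show that $\Phi^\tau_\mu(u)>0$ once $\bar u^2$ exceeds a large constant multiple of $\tau$. The last assertion follows. ∎

**Construction.** Let $\tau_0=1-\sigma_0^2$. Take $(\mu,\mu')=(\mu_k,\mu_2)$, or $(\mu_{k,\theta},\mu_{2,\theta})$ with small $\theta$ in the smooth case. Both laws satisfy Assumptions 2 and 3 with $\kappa=1$. We claim that

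$$\Phi^\tau_{\mu'}(u)\le-c\tau u^2+Cu^4. \tag{11}$$

The law $\mu_2$ is uniform on $\{\pm1/\sqrt2\}$, so

$$\frac{(\Phi^\tau_{\mu_2})''(0)}{\tau}=-\frac2{1-\tau}\,e^{-1/(2(1-\tau))}\le-c,\qquad0<\tau\le\tau_0.$$

For $\mu_{2,\theta}$, the numerator also vanishes at $\tau=0$. The quotient is then an average of the numerator's $\tau$-derivative, so it converges uniformly to the displayed one as $\theta\to0$. Taylor's formula gives (11) in both cases.

Let the noise law be $\mu'$ on $I=[5/8,7/8]$ and $\mu$ elsewhere. Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. The first equals one on $I$ and is supported in $(1/2,1)$. The second is nonzero and supported in $I$. Set

$$f^\star=\zeta g_+,\qquad\beta=\tfrac12\Big|\int b(y)e^{-2\pi iy}dy\Big|\in(0,1),\qquad\xi=\frac{\beta\zeta}{4A},$$

where $0<\zeta\le\min(1,R/A)$ is a small constant. Below, $c$ and $C$ do not depend on $\zeta$, $\eta$, $\delta$ or $m$.

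**The good event.** Given $\zeta$ and $\delta$, choose $\eta\le\beta\zeta/2$ sufficiently small. For large $m$, the following two statements hold with probability at least $1-\delta$.

1. For all $\tau$, we have $|Z^\tau(g)|\le\zeta^3r^{2k}$ whenever $g\in\mathcal G(\eta)$, $g=-f^\star$, or $g\in\{u\chi_1,u\chi_2\}$ with $|u|\le r$.
2. There is $\omega$ such that $Z^\tau(\xi g_\omega-f^\star)\le-c\zeta r^{2k}$ for all $\tau\le r^2$.

The first follows from Proposition 16 and Markov's inequality. The second holds at $\tau=0$ by Proposition 17. It extends to $\tau\le r^2$ because $\xi g_\omega-f^\star\in\mathcal G(2)$, and $\partial_\tau Z^\tau=O_P(r^{2k})$ uniformly on $\mathcal G(2)$.

**The penalty.** Work on the good event, and let $f\in\mathcal H$ satisfy $\|f-f^\star\|\le\eta r$. The Fourier coefficient of $f^\star$ at frequency $2N$ has modulus $\beta\zeta r$. Thus $|\hat f(2N)|\ge\beta\zeta r/2$, and

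$$\|f\|_K\ge N^{1/s}\beta\zeta r/2\ge\beta\zeta/2.$$

For each $\tau$, we will find $\tilde f$ with $\|\tilde f\|_K\le\beta\zeta/2$ and strictly smaller empirical risk than $f$. Then $\tilde f\in\mathcal H$, and $f$ is not a minimizer for any $\lambda\ge0$.

**Case 1: $\tau\le\zeta r^2$.** Let $u_\tau$ minimize $\Phi^\tau_{\mu'}$, and put $\phi_\tau=|I|\,\Phi^\tau_{\mu'}(u_\tau)$. By Lemma 18, $u_\tau^2\le C\zeta r^2\le r^2$. Take

$$\tilde f=\xi g_\omega+u_\tau\chi_1,$$

whose norm is at most $\beta\zeta/4+O(r)$.

Bound the conditional risks of $f$ from below by their minima. Lemma 18 and $k\ge2$ give

$$\Delta^\tau(f-f^\star)\ge\phi_\tau-C\tau^k-\zeta^3r^{2k}\ge\phi_\tau-C\zeta^2r^{2k}.$$

The function $\tilde f-f^\star$ equals $u_\tau$ on $I$, and its square is at most $C\zeta r^2$ everywhere. By (10), additivity and the good event,

$$\Delta^\tau(\tilde f-f^\star)\le\phi_\tau+(C\zeta^2-c\zeta)r^{2k}.$$

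For small $\zeta$, this is strictly below the previous bound.

**Case 2: $\tau>\zeta r^2$.** Take $\tilde f=\zeta^{3/4}r\chi_2$, whose norm is $O(r)$. In this case,

$$\zeta^3r^{2k}\le\zeta^3r^4\le\zeta^2\tau r^2.$$

The second bound in (10), applied to both laws, gives

$$\Delta^\tau(f-f^\star)\ge-C\eta^2\tau r^2-\zeta^3r^{2k}\ge-C\zeta^2\tau r^2.$$

Apply (11) on $I$ and the first bound in (10) on $[0,1/2]$. This gives

$$\begin{aligned}\Delta^\tau(\tilde f-f^\star)&\le-c\zeta^{3/2}\tau r^2+C\zeta^3r^4+C\zeta^2r^2(\tau+\zeta^2r^2)+2\zeta^3r^{2k}\\&\le(C\zeta^2-c\zeta^{3/2})\tau r^2.\end{aligned}$$

Again $\tilde f$ is strictly better for small $\zeta$.

The choice of $\zeta$ does not depend on $\delta$. On the good event, every minimizer for every $(\sigma',\lambda)$ is at distance greater than $\eta r$ from $f^\star$. ∎

## 5. What a Small Scale Costs

The loss $\ell_\sigma$ is bounded by $\sigma^2$ and its derivative by $\sqrt{2/e}\,\sigma$. A cap on $\sigma$ therefore limits the contribution of any one observation. Feng et al. (2015) explained the cost of such a cap through an upper bound on a bias term. Our results give a matching pair of bounds, and they show that there is a cost even when the bias is zero.

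For bounded noise, $h_k^2\sim2k$ (Szegő, 1975, Section 6.32). The worst-case exponent under Assumptions 1–3 thus satisfies

$$\frac2{4k(\sigma)-2+s}\sim\frac{\sigma^2}{M_0^2}\qquad\text{as }\sigma/M_0\to0.$$

Under a variance bound, Lemma 10 gives $V/\sigma^2<k(\sigma)\le1+2V/\sigma^2$. The exponent is then of order $\sigma^2/V$ for $\sigma^2\le2V$.

The slowdown is due to the choice of scale. For the same distributions, any fixed scale above $\sqrt{2V}$ attains $m^{-2/(2+s)}$ by Theorem 4.

## 6. Concluding Remarks

For symmetric noise and $f^\star\in\mathcal H$, the fixed-scale rate of Feng et al. (2015) extends to all $\sigma^2>2V$, and in the worst case no further. Below that threshold, among identifiable problems, the laws $\mu_k$ determine the worst-case rate under both a support bound and a variance bound.

The slow examples are special, since order at least two requires $\int\ell_\sigma''\,d\mu=0$. The results concern global minimizers and scales that do not vanish with $m$. Theorem 7 allows a ball of any fixed radius, but it does not cover penalized minimization over the whole Hilbert space.
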